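# The Optimal Cost of Bayesian Two-stage Sequential Change Diagnosis on Growing Bounded-degree Sensor Arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study two-stage Bayesian sequential change diagnosis (SCD) when a change spreads over a sensor array. Ma, Lai and Cui showed that a posterior threshold rule is asymptotically optimal on a fixed line or lattice as the delay cost $c$ vanishes. For an unknown source they need a condition on the divergences. We remove that condition and give a formula for the optimal cost that is uniform in the array, the change rate and the propagation law. We assume finite divergences, bounded degree, connected affected sets, and a nearly uniform prior on the possible sources. The number of sources and the mean change time may be polynomial in $1/c$. For nondegenerate Markov propagation whose rate is at least a constant times the change rate, the threshold rule attains the formula with a remainder of smaller order than the delay. If the log-likelihood ratios have finite variance, the remainder is of the order of $c$ times the square root of the delay, and this order is sharp. For arbitrary propagation laws we obtain a formula with one more error term, which is negligible for rare changes. On long lines and large lattices the optimal cost is of order $c|\log c|^{1/2}$ and $c|\log c|^{1/3}$, with explicit constants.**

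***Index Terms*—Change Diagnosis, Quickest Detection, Sensor Arrays, Uniform Asymptotic Optimality**

## I. Introduction

Sequential change diagnosis (SCD) asks an observer to notice a change in distribution quickly and to decide which of several changes has occurred. The Bayesian problem was solved by dynamic programming in [3], and simple asymptotically optimal rules were found in [4]. In the two-stage version [2], sampling may continue after the alarm, at a lower cost, before the type of the change is announced.

Ma, Lai and Cui [1] study the two-stage problem when the change starts at one of $L$ sensors and spreads along a line or a 2D lattice. They show that a posterior threshold rule is asymptotically optimal as the delay cost $c$ tends to zero, with cost of order $c|\log c|/L$. Their theorem has two limitations. When the source is unknown, it needs a condition on the Kullback–Leibler divergences (their Condition 1). It also keeps the array and all rates fixed, so that the change covers the whole array long before any decision is made. On a large array, or with slow propagation, the decisions come while the change is still spreading. General arrays, general propagation laws and vanishing rates are left open in [1].

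The general theories of diagnosis in [5], [6] assume a fixed model whose normalized log-likelihood ratios converge. Detection of a propagating change, without identification of its type, is treated in [7]–[9]. For detection with a known deterministic growth of information, Liang, Tartakovsky and Veeravalli [10] express the delay through the inverse of a growth function. Sridhar and Poor [11] use the number of affected samples in the same way to locate the source of a deterministic cascade. They obtain fractional powers of a logarithm on lattices, up to constant factors, and random cascades are considered in [12]. We take the idea of inverting a growth function from these works. Here the growth is random and hidden, and a wrong type can explain the data with a propagation path of its own.

Under the assumptions of Section II, this paper makes the following contributions. First, for an arbitrary propagation law on a bounded-degree graph, we bound the optimal cost and the cost of the threshold rule by the same explicit expression, up to uniform error terms (Theorem 1). Second, for Markov propagation satisfying Condition M below, we give one formula for small and large arrays alike (Theorem 2). Its remainder has optimal order under finite variances. This yields uniform asymptotic optimality, including when the change and propagation rates vanish together. Third, for the fixed arrays of [1] we remove Condition 1 and find a term in the constant that this condition hides. Finally, we compute the cost on large lines and lattices, where adding sensors can raise it at first order.

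Section II describes the model, and Section III records the posterior identities we need. Sections IV and V treat arbitrary and Markov propagation. Section VI examines the number of sensors, and Section VII concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Change Propagation Model

The sensors form the vertex set $\mathcal V$ of a graph, with $|\mathcal V|=L<\infty$. The change time has law $\mathbb P(\lambda=k)=\rho(1-\rho)^k$ for $k\ge0$, and we put $\bar\rho=-\log(1-\rho)$. The type $\theta\in\mathcal I=\{1,\dots,I\}$ has $\mathbb P(\theta=i)=v_i>0$. The source $S$ has probabilities $\kappa_s$, supported on a set $\mathcal S$ of $N$ sensors.

At time $\lambda+n$ the affected sensors form a random connected set $A_n$, where
$$S\in A_0\subseteq A_1\subseteq\cdots .$$
The three objects $\lambda$, $\theta$ and $(S,(A_n))$ are independent. The law of $(A_n)$ given $S$ is known and otherwise arbitrary. We use three examples, of which the first two are the models of [1].

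- *Linear array.* At each step $n\ge0$, the left end of an interval around $S$ advances by $t\ge0$ sites with probability $\rho_1^t(1-\rho_1)$. The right end advances independently with parameter $\rho_2$. Both stop at the boundary.
- *2D lattice.* $A_n$ is a graph ball around $S$ in a rectangular grid. Its radius advances in the same way, with parameter $\rho_1$.
- *Contagion on a connected graph.* Here $A_0=\{S\}$, and at each step every edge leaving the affected set transmits the change independently with probability $\rho_1$.

### B. Observation Model

Sensor $l$ reports $X_{k,l}$ at each time $k\ge1$. The *cell* $(k,l)$ is *affected* if $k\ge\lambda$ and $l\in A_{k-\lambda}$. Given the *scenario* $\omega=(\lambda,\theta,S,(A_n))$, the observations are independent. They have density $f_\theta$ in affected cells and $f_0$ elsewhere.

Let $\mathcal I_0=\mathcal I\cup\{0\}$ and $q(i,j)=\int f_i\log(f_i/f_j)$. We write $\mathbb P_i$ and $\mathbb E_i$ for conditioning on $\theta=i$.

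**Assumption 1.** *For all distinct $i,j\in\mathcal I_0$, $0<q(i,j)<\infty$.*

Fix a concave nondecreasing function $\phi$ on $[0,\infty)$, with $\phi(t)\ge\sqrt{t+1}$, such that
$$\mathbb E\max_{k\le n}|W(k)|\le\phi(n)$$
whenever $W$ is the centered random walk of some $\log(f_i/f_j)$ under $f_i$. By truncation and Doob's inequality the left side is $o(n)$, so we can and do choose $\phi(t)=o(t)$. If the increments have finite variances, we choose $\phi(t)=O(\sqrt{t+1})$.

### C. Two-stage SCD Problem

A rule $\delta=(\tau_1,\tau_2,d)$ consists of an alarm time $\tau_1$, an identification time $\tau=\tau_1+\tau_2\ge\tau_1$, and a decision $d\in\mathcal I_0$ made at $\tau$. Both times are stopping times of the observation filtration $(\mathcal F_k)$. Let $\theta_k=\theta\mathbf 1_{\{k\ge\lambda\}}$. As in [1, Sec. IV], the cost is
$$C(\delta)=c_1\mathbb E(\tau_1-\lambda)_++c_2\mathbb E\tau_2+a\,\mathbb P(\tau_1<\lambda)+\mathbb E\,b_{\theta_\tau d},\tag{1}$$
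where $a>0$, $b_{ii}=0$, and $b_{ij}>0$ for $i\ne j$. Let $C^*=\inf_\delta C(\delta)$. We set $c_1=c$ and $c_2=rc$ with $0<r\le1$, and write
$$h=\log(1/c),\qquad H=\log(N/\rho).$$

**Assumption 2.** *For a constant $K\ge2$: all degrees are at most $K$; $\rho\le1-1/K$; $1/(KN)\le\kappa_s\le K/N$ for $s\in\mathcal S$; and $H\le Kh$.*

The densities, $\phi$, $v_i$, $a$, $b_{ij}$, $r$ and $K$ are fixed. **The graph, the source prior, $\rho$ and the propagation law may all vary with $c$.** The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the fixed quantities. All statements hold for $c$ below a bound that also depends only on them. Any single model satisfies Assumption 2 for a suitable $K$.

## III. Posterior Probability Analysis

There are countably many scenarios. Let $R_k(\omega)$ be the product of $(f_\theta/f_0)(X_{t,l})$ over the cells with $t\le k$ that are affected under $\omega$. The posterior probability of $\omega$ at time $k$ is proportional to $\mathbb P(\omega)R_k(\omega)$.

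Put $\Pi_k^{(i)}=\mathbb P(\theta_k=i\mid\mathcal F_k)$ for $i\in\mathcal I_0$. On lines and lattices these probabilities can be computed recursively [1]. We make no claim about their computation on general graphs.

Let $\sigma$ be a stopping time and $d\in\mathcal I$ a decision made at $\sigma$. We say that $(\sigma,d)$ *errs* if $\sigma<\infty$ and $d\ne\theta_\sigma$. Conditioning on $\mathcal F_\sigma$ gives
$$\mathbb P(\sigma<\lambda)=\mathbb E[\Pi^{(0)}_\sigma;\sigma<\infty],\qquad \mathbb P((\sigma,d)\text{ errs})=\mathbb E[1-\Pi_\sigma^{(d)};\sigma<\infty].\tag{2}$$

## IV. Arbitrary Propagation Laws

### A. Threshold SCD Rule

Take any thresholds with $c/K\le\beta_i\le\alpha\le Kc$, for example $\alpha=\beta_i=c$. Define
$$\tau_\alpha=\inf\{k\ge1:\Pi_k^{(0)}<\alpha\},\qquad \tau_\beta=\inf\{k\ge1:1-\Pi_k^{(i)}<\beta_i\text{ for some }i\in\mathcal I\}.\tag{3}$$
Then $\tau_\alpha\le\tau_\beta$. The rule $\delta_T$ raises the alarm at $\tau_\alpha$ and announces the most probable type at $\tau_\beta$.

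This is the rule of [1] without the option of announcing $0$. For a fixed model, the thresholds chosen there are of order $c$. We add one safeguard, used only when $\rho<c$: the second stage is then cut off after $\lceil h^2\rceil$ steps, so that a false alarm does not lead to a very long wait.

By (2) and Markov's inequality, every stopping time $\sigma\ge1$ with a decision $d\in\mathcal I$ satisfies
$$\mathbb P(\tau_\alpha>\sigma)\le\frac Kc\,\mathbb P(\sigma<\lambda),\qquad \mathbb P(\tau_\beta>\sigma)\le\frac Kc\,\mathbb P((\sigma,d)\text{ errs}).\tag{4}$$
We can therefore bound the delays of $\delta_T$ by constructing any sufficiently accurate test. The next lemma reduces costs to delays. Write
$$J(\sigma_1,\sigma_2)=(c_1-c_2)\mathbb E(\sigma_1-\lambda)_++c_2\mathbb E(\sigma_2-\lambda)_+.$$

**Lemma 1.** *Under Assumptions 1 and 2, every rule has $C(\delta)\ge J(\tau_1,\tau)$, and $C(\delta_T)\le J(\tau_\alpha,\tau_\beta)+O(c)\lesssim ch$.*

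*Proof.* See Appendix A. □

### B. Growth of the Affected Set

For $x>0$ define
$$V_n=\sum_{t=0}^n|A_t|,\qquad T(x)=\min\{n\ge0:V_n\ge x\},\qquad \Gamma(x)=\mathbb E\,T(x),\tag{5}$$
and put $\Gamma_h=\Gamma(h)$. Thus $\Gamma(x)$ is the mean time the change needs to affect $x$ cells. It depends only on the propagation, and not on the observations.

**Lemma 2.** *For $n\ge0$ and $0<x'\le x$:*

1. *$x/|A_{T(x)}|-1\le T(x)\le n+x/|A_n|$. In particular, $x/L-1\le T(x)\le x$.*
2. *$T(x)-n\le1+T(x)(1-V_n/x)_+$.*
3. *$T(x')\le T(x)\le(x/x')(T(x')+1)$.*

*Proof.* Part 1 follows from $V_n\le(n+1)|A_n|$ and $V_{n+t}\ge(t+1)|A_n|$. The averages $V_n/(n+1)$ are nondecreasing. So if $n<T=T(x)$, then $V_n/(n+1)\le V_{T-1}/T<x/T$, which gives part 2. Part 3 is part 2 with $n=T(x')$. □

In particular, $x\asymp h$ implies $T(x)+1\asymp T(h)+1$, and hence $\phi(\Gamma(x))\asymp\phi(\Gamma_h)$ by concavity.

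### C. Asymptotic Optimality

Let $q_i=\min_{j\in\mathcal I_0\setminus\{i\}}q(i,j)$. The numbers of affected cells needed for detection and for identification will be
$$x_i=\frac{h+H}{q(i,0)},\qquad y_i=\max\Big\{x_i,\frac h{q_i}\Big\}.\tag{6}$$
The uncertainty $H$ about the time and place of the change is paid against the hypothesis of no change, but not against the other types. Define
$$F(\mathbf x,\mathbf y)=\sum_{i\in\mathcal I}v_i\big[(c_1-c_2)\Gamma(x_i)+c_2\Gamma(y_i)\big],\qquad \Theta=\frac{\rho\,\mathbb E[T(h)^2]}h.\tag{7}$$

**Proposition 1.** *Under Assumptions 1 and 2, for each $i\in\mathcal I$,*
$$\mathbb E_i(\tau_\alpha-\lambda)_+\le\Gamma(x_i)+O(\phi(\Gamma_h)),\qquad \mathbb E_i(\tau_\beta-\lambda)_+\le\Gamma(y_i)+O(\phi(\Gamma_h)).$$

*Proof.* See Appendix B. □

**Proposition 2.** *Under Assumptions 1 and 2, every rule with $C(\delta)\le C(\delta_T)$ satisfies, for each $i\in\mathcal I$,*
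$$\mathbb E_i(\tau_1-\lambda)_+\ge\Gamma(x_i)-O(\phi(\Gamma_h)+\Theta),\qquad \mathbb E_i(\tau-\lambda)_+\ge\Gamma(y_i)-O(\phi(\Gamma_h)+\Theta).$$

*Proof.* See Appendix C. □

Together with Lemma 1, these propositions prove our first theorem.

**Theorem 1.** *Under Assumptions 1 and 2, for every propagation law,*
$$F(\mathbf x,\mathbf y)-O\big(c\,\phi(\Gamma_h)+c\,\Theta\big)\le C^*\le C(\delta_T)\le F(\mathbf x,\mathbf y)+O\big(c\,\phi(\Gamma_h)\big).\tag{8}$$

Lemma 2 gives $F(\mathbf x,\mathbf y)+c\asymp c(\Gamma_h+1)$ and $\Theta\le\rho\Gamma_h$. Hence $C^*\sim C(\delta_T)\sim F(\mathbf x,\mathbf y)$ whenever $\rho\to0$ and $\Gamma_h\to\infty$, whether or not the propagation is Markov.

## V. Markov Propagation: One Formula for Small and Large Arrays

The term $\Theta$ matters when few sensors are affected and $\rho$ is not small. In that regime the prior itself supplies evidence against any explanation in which the change stands still. For Markov propagation we can compute this evidence.

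Call $(s,A)$ *reachable* if $\mathbb P(S=s,A_n=A)>0$ for some $n$.

**Condition M.** *Given $S=s$, $(A_n)$ is a homogeneous Markov chain with kernel $Q_s$. For reachable $(s,A)$ with $A\ne\mathcal V$, we have $Q_s(A,A)\le1-\rho/K$. Every nonzero initial or transition probability is at least $(\rho/K)^{KL}$.*

The three examples of Section II-A satisfy Condition M when $\rho/K\le\rho_1,\rho_2\le1-1/K$. Indeed, each nonzero probability is at least a product of at most $KL$ numbers from $\{\rho_1,\rho_2,1-\rho_1,1-\rho_2\}$.

Put $D_i(j,A)=|A|q(i,j)+(L-|A|)q(i,0)$, and define
$$w_i^0=Lq(i,0)+\bar\rho,\qquad w_i=\min\Big\{w_i^0,\ \min_{j\in\mathcal I\setminus\{i\}}\ \min_{(s,A)\text{ reachable}}\big[D_i(j,A)-\log Q_s(A,A)\big]\Big\}.\tag{9}$$
Since $A=\mathcal V$ is reachable and absorbing,
$$Lq_i\le w_i\le Lq_i+\bar\rho.\tag{10}$$
The corrected versions of (6) are
$$x_i^*=\frac{L(h+H)}{w_i^0},\qquad y_i^*=\max\Big\{x_i^*,\frac{Lh}{w_i}\Big\}.\tag{11}$$

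**Theorem 2.** *Under Assumptions 1 and 2 and Condition M,*
$$C^*=F(\mathbf x^*,\mathbf y^*)+O\big(c\,\phi(\Gamma_h)\big),\qquad C(\delta_T)=F(\mathbf x^*,\mathbf y^*)+O\big(c\,\phi(\Gamma_h)\big).\tag{12}$$
*Consequently $C(\delta_T)/C^*\to1$ whenever $\Gamma_h\to\infty$. If the log-likelihood ratios have finite variances, the remainders are $O(c\sqrt{1+\Gamma_h})$.*

*Proof.* See Appendix D. □

**Corollary 1.** *Let Assumption 1 hold. As $c\to0$, $C(\delta_T)/C^*\to1$ uniformly over all linear, lattice and contagion models that satisfy Assumption 2 and $\rho/K\le\rho_1,\rho_2\le1-1/K$.*

*Proof.* For each fixed $n$, $\mathbb EV_n$ is bounded over these models. Thus $\mathbb P(T(h)\le n)\le\mathbb EV_n/h\to0$ uniformly, and so $\Gamma_h\to\infty$ uniformly. □

The square root in Theorem 2 cannot be improved. The obstruction is a tie between two wrong types, a mechanism known from multihypothesis testing [13].

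**Proposition 3.** *There is a fixed Gaussian model satisfying the hypotheses of Theorem 2 for which $C^*-F(\mathbf x^*,\mathbf y^*)\gtrsim c\sqrt{\Gamma_h}$ and $\Gamma_h\to\infty$.*

*Proof.* See Appendix E. □

## VI. Effect of Increasing the Number of Sensors

### A. Case 1: The Array Is Fixed

**Corollary 2.** *Let Assumption 1 hold. Fix a linear array or a lattice, any source prior, and $\rho,\rho_1,\rho_2\in(0,1)$. Then $C^*$ and $C(\delta_T)$ both equal*
$$ch\sum_{i\in\mathcal I}v_i\Big[\frac{1-r}{w_i^0}+\frac r{w_i}\Big]+O(c\,\phi(h)),\tag{13}$$
*where the constant now depends on the model. If $L,I\ge2$ and every $\kappa_s>0$, then*
$$w_i=\min_{j\in\mathcal I\setminus\{i\}}\min\big\{Lq(i,0)+\bar\rho,\ \ Lq(i,j),\ \ q(i,j)+(L-1)q(i,0)+\bar\rho_*\big\}.\tag{14}$$
*Here $\bar\rho_*=-\log(1-\min(\rho_1,\rho_2))$ on the line and $\bar\rho_*=-\log(1-\rho_1)$ on the lattice.*

*Proof.* The array is covered in finite mean time, so $\Gamma(x)=x/L+O(1)$ by Lemma 2. Thus (12) gives (13). For $A\ne\mathcal V$ we have $-\log Q_s(A,A)\ge\bar\rho_*$, with equality at a suitable singleton. Since $D_i(j,A)$ is affine in $|A|$, the inner minimum in (9) is attained at that singleton or at $\mathcal V$. □

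This is the optimality theorem of [1] without Condition 1. The constant in [1] contains the first two entries of (14). The third entry describes a change of the wrong type that remains at a single sensor.

Let $g=q(i,j)-q(i,0)$. The third entry is smaller than the other two exactly when
$$\bar\rho_*/(L-1)<g<\bar\rho-\bar\rho_*.$$
Condition 1 of [1] requires $g\notin(0,\bar\rho)$ and so excludes this case. Without that condition the threshold rule remains asymptotically optimal, but the constant can change.

### B. Case 2: The Array Grows

Let $\mu_1=\rho_1/(1-\rho_1)$ and $\mu_2=\rho_2/(1-\rho_2)$. On the line put $\chi=1/2$ and $\mu=(\mu_1+\mu_2)/2$. On the lattice put $\chi=1/3$ and $\mu=2\mu_1^2/3$.

**Corollary 3.** *Let Assumptions 1 and 2 hold, with $\rho_1,\rho_2\in(0,1)$ fixed and the source uniform on the array. Suppose that $H/h\to\eta$ and that every side length divided by $h^\chi$ tends to infinity. With $u_i=(1+\eta)/q(i,0)$,*
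$$C^*\sim C(\delta_T)\sim c\Big(\frac h\mu\Big)^{\chi}\sum_{i\in\mathcal I}v_i\Big[(1-r)u_i^\chi+r\max\{u_i,1/q_i\}^\chi\Big].\tag{15}$$

*Proof.* Condition M holds after enlarging $K$. Since $L\to\infty$, (10) gives $x_i^*/h\to u_i$ and $y_i^*/h\to\max\{u_i,1/q_i\}$. It remains to show that $\Gamma(x)\sim(x/\mu)^\chi$ for $x\asymp h$.

On the infinite line or lattice, the strong law gives $V_n\sim\mu n^{1/\chi}$, so $T(x)\sim(x/\mu)^\chi$ almost surely. On the finite array, the distance from $S$ to the boundary, divided by $h^\chi$, tends to infinity in probability. Hence $T(x)/(x/\mu)^\chi\to1$ in probability there too.

The affected set reaches size $h^{1-\chi}$ after $O(h^\chi)$ advances, each taking a geometric time. Lemma 2, part 1, therefore gives $\mathbb ET(x)^2=O(h^{2\chi})$. So $T(x)/h^\chi$ is uniformly integrable, and the means converge. □

For $r<1$, the constant in (15) is strictly increasing in $\eta$. With $\rho$ fixed, a line or square lattice of about $c^{-\eta}$ sensors, $\eta>0$, is thus worse by a constant factor than one of about $h$ sensors. This does not contradict [1, Sec. VII], where the sizes are fixed before $c\to0$. It agrees qualitatively with [1, Table III], where larger lattices sometimes cost more.

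If $u_i\ge1/q_i$ for all $i$, then (15) does not depend on $r$. A cheaper second stage then brings no first-order gain.

## VII. Conclusion and Future Work

Under Assumptions 1 and 2, we have expressed the optimal two-stage cost through the mean time the change needs to affect a given number of cells. Under Condition M the formula is uniform in the array and in the rates, and the threshold rule attains it without Condition 1 of [1].

Strongly nonuniform source priors, unbounded degrees and the range $H\gg h$ are not covered. Propagation much slower than the change rate is covered only by Theorem 1. Proposition 3 concerns the cost formula, and the difference $C(\delta_T)-C^*$ may well be smaller than the remainder in (12).

## Appendix A: Proof of Lemma 1

The auxiliary tests in Appendices A and B scan connected sets, in the spirit of [14]. A connected set of $m$ sensors containing a given sensor is the range of a walk of $2m-2$ steps from that sensor. So there are at most $K^{2m}$ such sets.

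**Lemma 3.** *There is an even constant $M$ with the following property. For $g\ge h$, let $U_g=\min_{n\ge0}\{n+M\lceil g/|A_n|\rceil\}$. Then some stopping time $\sigma_g\ge1$ and decision $d_g$ satisfy*
$$\mathbb P(\lambda\le\sigma_g\le\lambda+U_g,\ d_g=\theta)\ge1-e^{-3g}.$$

*Proof.* Let $\gamma=\max_{i\ne j}\int\sqrt{f_if_j}<1$. Apply Markov's inequality to square roots of likelihood ratios. On $t$ samples from $f_j$, it shows that $f_j$ is the unique likelihood maximizer among $f_0,\dots,f_I$, except with probability at most $I\gamma^t$.

A *block* consists of a connected set of $m$ sensors that meets $\mathcal S$, together with a window of $\ell$ consecutive observation times. We require that $\ell$ is a multiple of $M$ and that $m\ell\ge Mg$. A sensor *votes* for $i\in\mathcal I$ if $f_i$ is the unique maximizer on both halves of the window. The block *certifies* $i$ if more than half of its sensors vote for $i$. Let $\sigma_g$ be the first end time of a certifying block, and let $d_g$ be a type certified then.

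Condition on $\omega$. If all cells of a block have law $f_i$, each sensor fails to vote for $i$ with probability at most $2I\gamma^{\ell/2}$. Suppose instead that no cell has law $f_i$. The law of a sensor switches at most once, so it is constant on one half of the window. The sensor therefore votes for $i$ with probability at most $I\gamma^{\ell/2}$.

By independence, failure to certify $i$ in the first case, and certification of $i$ in the second, each have probability at most
$$2^m(2I\gamma^{\ell/2})^{m/2}\le e^{-\epsilon m\ell},\qquad\epsilon=\tfrac18\log(1/\gamma),$$
once $M$ is large.

Let $n$ attain $U_g$. The block with sensor set $A_n$ and times $\lambda+n+1,\dots,\lambda+U_g$ certifies $\theta$, except with probability $e^{-\epsilon Mg}$. Also $U_g\le M\lceil g\rceil$ and $\mathbb E\lambda\le1/\rho$. Hence the probability of a premature or wrong certificate by time $\lambda+U_g$ is at most
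$$IN\Big(\frac1\rho+M\lceil g\rceil\Big)\sum_{\ell\ge M,\ m\ell\ge Mg}K^{2m}e^{-\epsilon m\ell}\le Ie^{Kg}(1+2Mg)e^{-\epsilon Mg/2}$$
for large $M$. A sufficiently large $M$ makes the total at most $e^{-3g}$ for all $g\ge h\ge1$. □

Lemma 3 and (4) give
$$\mathbb P(\tau_\beta>\lambda+U_g)\lesssim e^{-2g}\quad(g\ge h),\qquad\text{and hence}\qquad\mathbb E(\tau_\beta-\lambda)_+^2\lesssim h^2.\tag{16}$$
By Cauchy–Schwarz, an event of probability $O(h^{-2})$ contributes only $O(1)$ to the mean delays of $\tau_\alpha$ and $\tau_\beta$.

We now prove Lemma 1. Its first claim follows from $(\tau_1-\lambda)_++\tau_2\ge(\tau-\lambda)_+$.

For $\delta_T$, the false alarm probability and the error probability at $\tau_\beta$ are at most $Kc$, by (2). The cutoff acts with probability at most
$$\mathbb P(\tau_\alpha<\lambda)+\mathbb P(\tau_\beta>\lambda+h^2)\lesssim c.$$
Moreover,
$$(\tau_\alpha-\lambda)_++\tau_2\le(\tau_\beta-\lambda)_++\min\{\tau_2,(\lambda-\tau_\alpha)_+\}.$$
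If $\rho\ge c$, the memoryless property bounds the mean of the last term by $\mathbb P(\tau_\alpha<\lambda)/\rho\le K$. If $\rho<c$, the cutoff bounds it by $Kc\lceil h^2\rceil=O(1)$. Thus $C(\delta_T)\le J(\tau_\alpha,\tau_\beta)+O(c)$, and this is $O(ch)$ by (16). □

## Appendix B: Proof of Proposition 1

*Step 1: A finer test.* A *template* $\pi$ consists of an end time $k$, a connected set $B$ meeting $\mathcal S$, and lengths $1\le\ell_l\le k$ for $l\in B$. Its cells are the $(t,l)$ with $l\in B$ and $k-\ell_l<t\le k$. With $m=|B|$ and $\ell=\max_l\ell_l$, define the penalty
$$p(\pi)=m\log(4K^2\ell^3)+5\log h.$$
Summing over the templates with a given end time that contain a given sensor, we get
$$\sum_\pi e^{-p(\pi)}\le h^{-5}\sum_{m,\ell\ge1}\frac{K^{2m}\ell^m}{(4K^2\ell^3)^m}\le h^{-5}.\tag{17}$$

Let $\Lambda_\pi(i,0)$ be the sum of $\log(f_i/f_0)$ over the cells of $\pi$. For $j\in\mathcal I\setminus\{i\}$, let $\Lambda_\pi(i,j)$ be the minimum of $\sum\log(f_i/g_{t,l})$ over all assignments of densities $g_{t,l}$ that switch from $f_0$ to $f_j$ at an arbitrary time for each sensor. The switching times may lie outside the template.

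We say that $\pi$ *detects* $i$ if $\Lambda_\pi(i,0)\ge h+H+p(\pi)$. It *identifies* $i$ if, in addition, $\Lambda_\pi(i,j)\ge h+p(\pi)$ for all $j\in\mathcal I\setminus\{i\}$. Let $\sigma'$ be the first end time of a detecting template. Let $(\sigma'',d'')$ be the time and type of the first identification.

*Step 2: Errors.* Given $\omega$, a likelihood ratio whose denominator is the true density exceeds $e^z$ with probability at most $e^{-z}$.

Let $\mathcal B_1$ be the event that some template with no affected cell and with end time at most $\lambda+M\lceil h\rceil$ detects a type. By (17),
$$\mathbb P(\mathcal B_1)\lesssim N(1/\rho+h)e^{-h-H}h^{-5}\lesssim ch^{-4}.$$

Let $\mathcal B_2$ be the event that a type $i\ne\theta$ is identified by a template that has an affected cell and whose end time $k$ satisfies $k\le\lambda+M\lceil h\rceil$ and $|A_{k-\lambda}|<h$. Such a template has $k\ge\lambda$ and meets $A_{k-\lambda}$. Its score $\Lambda_\pi(i,\theta)$ is at most the log-likelihood ratio against the true density. There are $O(h)$ end times, with fewer than $h$ affected sensors at each. So (17) gives $\mathbb P(\mathcal B_2)\lesssim ch^{-3}$.

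Now let $\sigma=\min\{\sigma_h,\sigma''+M\}$. Decide $d_h$ if $\sigma=\sigma_h$, and $d''$ otherwise. Suppose that the event in Lemma 3 holds for $g=h$ and that this pair errs. Then $\sigma''+M<\lambda+U_h$, so $\sigma''\le\lambda+M\lceil h\rceil$.

If $\sigma''\ge\lambda$, then also $|A_{\sigma''-\lambda}|<h$, since otherwise $U_h\le\sigma''-\lambda+M$. Hence $\mathcal B_1$ or $\mathcal B_2$ occurs, and the error probability is $O(ch^{-3})$.

Also $\{\sigma'<\lambda\}\subseteq\mathcal B_1$. By (4) and (16), outside an event of probability $O(h^{-3})$,
$$\tau_\alpha\le\min\{\sigma',\lambda+U_h\},\qquad\tau_\beta\le\min\{\sigma''+M,\lambda+U_h\}.\tag{18}$$

*Step 3: Delay.* Fix $\omega$ with $\theta=i$, and put $n=T(y_i)$ and $m=|A_n|$. By Lemma 2, $h/m\lesssim n+1\lesssim h$.

For $1\le z\le n+1$, let $\pi_z$ consist of all affected cells of the sensors in $A_n$ up to time $\lambda+n+z$. Its lengths are at most $2n+2$. It has at least $y_i+(z-1)m$ cells, allowing for the absence of observations at time $0$. Furthermore,
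$$\frac{p(\pi_z)}m\lesssim\log(n+2)+(n+1)\frac{\log h}h\lesssim\sqrt{n+1}\le\phi(n).$$

Let $W_{l,j}$ be the centered walk of $\log(f_i/f_j)$ along the affected cells of sensor $l$, and put
$$\xi=\sum_{l\in A_n}\ \sum_{j\in\mathcal I_0\setminus\{i\}}\ \max_{t\le2n+2}|W_{l,j}(t)|.$$
Then $\mathbb E[\xi\mid\omega]\lesssim m\phi(n)$.

If a sensor of $\pi_z$ is assigned $f_0$ on its first $t$ cells and $f_j$ on the rest, its contribution to the score is
$$tq(i,0)+(\ell_l-t)q(i,j)+W_{l,0}(t)+W_{l,j}(\ell_l)-W_{l,j}(t).$$
By (6), it follows that
$$\Lambda_{\pi_z}(i,0)\ge h+H+q_i(z-1)m-\xi,\qquad\Lambda_{\pi_z}(i,j)\ge h+q_i(z-1)m-2\xi.$$

Let $Z=1+\lceil K'(\phi(n)+\xi/m)\rceil$, with $K'$ a large constant. If $Z\le n+1$, then $\pi_Z$ identifies $i$, so $\sigma''\le\lambda+n+Z$. If $Z>n+1$, then $U_h\le n+M\lceil h/m\rceil\lesssim Z$. In both cases (18) gives $\tau_\beta-\lambda\le n+O(Z)$.

We have $\mathbb E[Z\mid\omega]\lesssim\phi(n)$, and the exceptional event contributes $O(1)$. Jensen's inequality now gives the bound for $\tau_\beta$. For $\tau_\alpha$, repeat this step with $x_i$ in place of $y_i$, using only $\Lambda_{\pi_z}(i,0)$ and $\sigma'$. □

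## Appendix C: Proof of Proposition 2

By Lemma 1, $C(\delta)\lesssim ch$. Hence $\tau<\infty$ almost surely, and
$$\mathbb P(\tau_1<\lambda)+\mathbb P(\tau<\lambda\text{ or }d\ne\theta)\lesssim ch.\tag{19}$$

*Step 1: From cells to time.* Let $\sigma\in\{\tau_1,\tau\}$, $x\asymp h$ and $T=T(x)$. Suppose that, outside an event of $\mathbb P_i$-probability $O(h^{-2})$, the delay $n=\sigma-\lambda$ is nonnegative and satisfies
$$n\ge T\qquad\text{or}\qquad V_{n+n_1}\ge x-O(\rho T+\xi+\log h).\tag{20}$$
Here $n_1\ge0$ is a constant integer, $\xi\ge0$, and $\mathbb E[\xi\mid\omega]\lesssim\phi(h)$. Lemma 2, part 2, then gives
$$(T-n)_+\lesssim1+T(\rho T+\xi+\log h)/h.$$
Since $T\lesssim h$ and $\phi$ is concave, $T\phi(h)/h\lesssim\phi(T)$. Also $\log h\le\phi(h)$, and the exceptional event contributes $O(1)$ to $\mathbb E_iT$. Taking expectations, first given $\omega$, yields
$$\mathbb E_i(\sigma-\lambda)_+\ge\Gamma(x)-O(\phi(\Gamma_h)+\Theta).$$
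The number $y_i$ equals either $x_i$ or $h/q(i,j)$ for some $j\in\mathcal I\setminus\{i\}$. It therefore suffices to verify (20) in the following two cases.

*Step 2: $\sigma=\tau$ and $x=h/q(i,j)$.* We use the standard change of measure, as in [4], [15]. Let $\Lambda_k$ be the sum of $\log(f_i/f_j)$ over the affected cells up to time $k$. Compare each scenario of type $i$ with the same scenario of type $j$. By (19),
$$\mathbb P_i(d=i,\ \Lambda_\tau\le h-3\log h)\le e^hh^{-3}\,\mathbb P_j(d=i)\lesssim h^{-2}.\tag{21}$$
List the affected cells in order of time. Let $\xi$ be the largest absolute value of the centered walk of $\log(f_i/f_j)$ over the first $\lceil x\rceil$ of them. If $0\le n<T$, then $V_n<x$, so $\Lambda_\tau\le q(i,j)V_n+\xi$. Together with (19) and (21), this gives (20) with $n_1=0$.

*Step 3: $\sigma\in\{\tau_1,\tau\}$ and $x=x_i$.* Here we must show that no rule avoids paying $H$. For integers $0\le n\le x$ and $1\le m\le x$, put
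$$p_k(n,m)=\mathbb P(\lambda=k-n,\ |A_n|=m\mid\mathcal F_k).$$
Conditioning on $\mathcal F_\sigma$ shows that
$$\mathbb P\big(\sigma-\lambda=n,\ |A_n|=m,\ p_\sigma(n,m)\le h^{-4}\big)\le h^{-4}.$$
There are $O(h^2)$ pairs $(n,m)$. By (2) and (19), $\mathbb P(\Pi_\sigma^{(0)}>ch^3)\lesssim h^{-2}$.

If the true delay $n$ lies in $[0,T)$, then $n\le x$ and $m=|A_n|\le x$. So outside an event of probability $O(h^{-2})$, such a delay implies
$$p_\sigma(n,m)/\Pi_\sigma^{(0)}\ge e^hh^{-7}.\tag{22}$$

To bound this ratio from above, fix $\omega$ and an integer $0\le n\le x$. Put $k=\lambda+n$ and $m=|A_n|$. Bayes' formula gives
$$\frac{p_k(n,m)}{\Pi_k^{(0)}}=\rho e^{\bar\rho(n+1)}\sum_{\omega':\ \lambda'=\lambda,\ |A'_n|=m}\mathbb P(\omega'\mid\lambda')R_k(\omega').$$
Write the sum as $\Sigma_n'+\Sigma_n''$, where $\Sigma_n'$ contains the scenarios with $A_n'\cap A_n=\emptyset$. These scenarios involve only cells whose true law is $f_0$. Hence $\mathbb E[\Sigma_n'\mid\omega]\le1$.

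In $\Sigma_n''$, the source $S'$ lies within distance $2m-2$ of $S$. Such sources have total prior mass at most $K^{2m}/N$. Since $\mathbb E[R_k(\omega')/R_k(\omega)\mid\omega]=1$, we get
$$\mathbb E[\Sigma_n''/R_k(\omega)\mid\omega]\le K^{2m}/N.$$

Apply Markov's inequality with the factor $h^3$ to both sums, and take a union bound over $n\le x$. Outside a further event of probability $O(h^{-2})$, (22) implies
$$e^hh^{-10}\le\rho e^{\bar\rho(n+1)}\big(1+K^{2m}R_\sigma(\omega)/N\big).$$

If $\bar\rho(n+1)>h/2$, then $\rho T\gtrsim h$, because $\bar\rho\le K\rho$ and $n+1\le T$. In that case (20) holds trivially. Otherwise $e^{h-\bar\rho(n+1)}h^{-10}/\rho\ge2$, and so
$$\log R_\sigma(\omega)\ge h+H-\bar\rho T-2m\log K-11\log h.$$
As in Step 2, $\log R_\sigma(\omega)\le q(i,0)V_n+\xi$, with $\xi$ now defined from $\log(f_i/f_0)$. Take $n_1=\lceil2\log K/q(i,0)\rceil$. Since $V_{n+n_1}\ge V_n+n_1m$, (20) follows. □

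## Appendix D: Proof of Theorem 2

For $m\le L$, let $\nu_m=\min\{n:|A_n|\ge m\}$. By Condition M, $\nu_m$ is stochastically dominated by a sum of $m-1$ geometric variables of mean $K/\rho$. With Lemma 2, this gives
$$\mathbb E\nu_m^2\lesssim(m-1)^2/\rho^2,\qquad T(x)\le\nu_m+x/m.\tag{23}$$
We show that either the corrections in (11) or the time needed to cover the array fit within the remainder.

### A. Case 1: $L^3\ge\rho^2h$

Taking $m=\min\{L,\lceil\sqrt{\rho h}\rceil\}$ in (23) gives $\mathbb E(T(h)+1)^2\lesssim h/\rho+h^2/L^2$. Hence
$$\frac{\rho\,\mathbb E(T(h)+1)^2}h\lesssim1+\frac{\rho h}{L^2}\le1+\sqrt{h/L}\lesssim\phi(\Gamma_h),$$
where the last step uses $\Gamma_h+1\ge h/L$. The left side bounds $\Theta$. It also bounds $\rho(\Gamma_h+1)/L$, because $1/L\le(T(h)+1)/h$.

By (9) and (10), the ratios $x_i/x_i^*$ and $y_i/y_i^*$ lie in $[1,1+O(\rho/L)]$. Lemma 2, part 3, gives
$$|F(\mathbf x,\mathbf y)-F(\mathbf x^*,\mathbf y^*)|\lesssim c\big(1+\rho(\Gamma_h+1)/L\big)\lesssim c\,\phi(\Gamma_h).$$
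Thus (12) follows from Theorem 1.

### B. Case 2: $L^3<\rho^2h$

Put $n_0=h/L$. Then $L/\rho<\sqrt{n_0}$. So $H$, $\mathbb E\lambda$ and $\mathbb E\nu_L$ are all $O(\sqrt{n_0})$, and $\Gamma(x)=x/L+O(\sqrt{n_0})$. Since $w_i\le w_i^0$ and both are of order $L$,
$$\Gamma(x_i^*)=h/w_i^0+O(\sqrt{n_0}),\qquad\Gamma(y_i^*)=h/w_i+O(\sqrt{n_0}).$$
Also $\phi(n_0)\lesssim\phi(\Gamma_h)$. By Lemma 1, it suffices to prove upper and lower delay bounds with main terms $h/w_i^0$ and $h/w_i$ and error $O(\phi(n_0))$. Fix $i$, and let $k^*=\lceil3h/w_i\rceil\asymp n_0$.

*Step 1: Removing the noise.* Put
$$\xi=\sum_{l\in\mathcal V}\ \sum_{j\in\mathcal I_0\setminus\{i\}}\ \max_{k\le k^*}\Big|\sum_{t=1}^k\Big(\log\frac{f_i}{f_j}(X_{t,l})-q(i,j)\Big)\Big|.$$
Given a scenario of type $i$, the terms before time $\lambda+\nu_L$ have bounded absolute means, by Assumption 1. The later terms form centered random walks. Hence $\mathbb E_i\xi\lesssim L\phi(n_0)$.

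For a scenario $\omega'$, let $e_t(\omega')=D_i(\theta',A'_{t-\lambda'})$, where $A'_n=\emptyset$ for $n<0$. Split each sensor at its switching time, as in Appendix B. For $k\le k^*$, the log-likelihood of $\omega'$, relative to the density $f_i$ in all cells, is then within $2\xi$ of $-\sum_{t=1}^ke_t(\omega')$.

So, up to a common normalizer and a factor in $[e^{-2\xi},e^{2\xi}]$, the posterior probability of a set $\mathcal E$ of scenarios equals
$$G_k(\mathcal E)=\sum_{\omega'\in\mathcal E}\mathbb P(\omega')\exp\Big(-\sum_{t=1}^ke_t(\omega')\Big).$$

*Step 2: The deterministic sums.* We claim that for $0\le k\le k^*$, with errors $O(L\sqrt{n_0})$,
$$\log G_k(\theta_k=0)\approx-kw_i^0,\qquad\log G_k(\theta_k=i)\approx0,\qquad\log G_k(\theta_k\ne i)\approx-kw_i.\tag{24}$$
The first relation holds because $G_k(\theta_k=0)=(1-\rho)e^{-kw_i^0}$. Clearly $G_k\le1$.

For the lower bounds, fix $j\in\mathcal I$ and a reachable $(s,A)$ with $Q_s(A,A)>0$. Consider the scenarios with $\lambda'=0$, $\theta'=j$ and $S'=s$ that follow one strictly increasing path of positive probability to $A$ and then stay there for $k$ steps. The path has at most $L$ states, so these scenarios have probability at least
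$$\rho v_j\kappa_s(\rho/K)^{KL^2}Q_s(A,A)^k.$$
They satisfy $\sum_{t\le k}e_t\le kD_i(j,A)+O(L^2)$.

Now $\kappa_s\ge1/(KL)$ and $L^2\log(K/\rho)\le KL^2/\rho\le KL\sqrt{n_0}$. So these scenarios contribute at least
$$\exp\big(-k[D_i(j,A)-\log Q_s(A,A)]-O(L\sqrt{n_0})\big).$$
Taking $j=i$ and $A=\mathcal V$ proves the second relation in (24). Taking $j\ne i$, and using also the first relation, proves the lower bound in the third.

For the remaining upper bound, consider the Markov chain whose state at time $t$ is $\emptyset$ before the change and $(\theta',S',A'_{t-\lambda'})$ afterwards. It has at most $IL(k+2)^L$ paths up to time $k$, and each path changes state at most $L$ times.

On a path with $\theta'_k\ne i$, every step that keeps the state contributes a holding probability times $e^{-e_t}$. By (9), this product is at most $e^{-w_i}$. All other factors are at most $1$. Hence
$$G_k(\theta_k\ne i)\le IL(k+2)^Le^{-(k-L)w_i}.$$
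Since $L\log(k^*+2)+Lw_i\lesssim L\sqrt{n_0}$, this completes (24).

Steps 1 and 2 give a variable $\Xi\ge0$ with $\mathbb E_i\Xi\lesssim L\phi(n_0)$ such that, for all $0\le k\le k^*$,
$$\Big|\log\frac{\Pi_k^{(i)}}{\Pi_k^{(0)}}-kw_i^0\Big|\le\Xi,\qquad\Big|\log\frac{\Pi_k^{(i)}}{1-\Pi_k^{(i)}}-kw_i\Big|\le\Xi.\tag{25}$$

*Step 3: Upper bounds.* If $\Xi\le h$, then (25) gives
$$\tau_\alpha\le\Big\lceil\frac{h+\Xi+\log K+1}{w_i^0}\Big\rceil,\qquad\tau_\beta\le\Big\lceil\frac{h+\Xi+\log K+1}{w_i}\Big\rceil,$$
since both right sides are at most $k^*$. If $\Xi>h$, then $U_h\le\nu_L+M\lceil n_0\rceil\le\nu_L+O(\Xi/L)$, and we use (16). Taking expectations bounds the mean delays by $h/w_i^0+O(\phi(n_0))$ and $h/w_i+O(\phi(n_0))$.

*Step 4: Lower bounds.* Let $C(\delta)\le C(\delta_T)$. Replacing the decision $0$ by $1$ preserves (19), so we may take $d\in\mathcal I$. Conditioning on $\mathcal F_{\tau_1}$ gives
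$$\mathbb P(\theta_{\tau_1}=i,\ \Pi^{(i)}_{\tau_1}<h^{-2})\le h^{-2}.$$
Combine this with (2), (19) and Markov's inequality. Outside an event of $\mathbb P_i$-probability $O(h^{-2})$,
$$\Pi^{(0)}_{\tau_1}\le ch^3,\qquad\Pi^{(i)}_{\tau_1}\ge h^{-2},\qquad1-\Pi^{(i)}_\tau\le ch^3.$$
By (25), both $\tau_1w_i^0$ and $\tau w_i$ are then at least $h-5\log h-\Xi$. The same bound is immediate for a time exceeding $k^*$. Taking expectations and subtracting $\mathbb E\lambda\le\sqrt{n_0}$ gives the matching lower bounds, and (12) follows.

In both cases, Lemma 2 gives $F(\mathbf x^*,\mathbf y^*)+c\asymp c(\Gamma_h+1)$. Since $\phi(t)=o(t)$, the statement about the ratio follows from (12). □

## Appendix E: Proof of Proposition 3

Take $L=1$, $r=1$, $I=3$ and $\rho=1/2$. Let $f_0,f_1,f_2,f_3$ be normal with unit variance and means $10,0,1,-1$. Then every $w_i=1/2$, $\Gamma_h=h+O(1)$, and $F(\mathbf x^*,\mathbf y^*)=c(2h+O(1))$.

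Put $h'=h-3\log h$. Let $\nu$ be the first number of affected samples at which the log-likelihood ratios of $f_\theta$ against both other types exceed $h'$. Gaussian tails give $\mathbb E\nu^2\lesssim h^2$.

If $C(\delta)\le C(\delta_T)$, then (19) and (21) give $\tau-\lambda+1\ge\nu$ outside an event of probability $O(h^{-2})$. By Cauchy–Schwarz and Lemma 1, $C(\delta)\ge c(\mathbb E\nu-O(1))$.

Wald's identity gives $\mathbb E_i\nu\ge2h'$ for $i=2,3$. For $\theta=1$ the two log-likelihood ratios are $n/2\pm W(n)$, where $W$ is a standard Gaussian walk. Thus $\nu\ge2h'+2|W(\nu)|$. Since $\nu\ge\lceil2h'\rceil$, optional stopping and Jensen's inequality give
$$\mathbb E_1|W(\nu)|\ge\mathbb E_1|W(\lceil2h'\rceil)|\ge\sqrt{h'}.$$
Therefore $C^*\ge c\big(2h'+2v_1\sqrt{h'}-O(1)\big)$, which proves the claim. □
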